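\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Dom}{\mathrm{Dom}}
\newcommand{\inner}[2]{\langle{#1},{#2}\rangle}
\newcommand{\tz}{\tilde z}
\newcommand{\eps}{\varepsilon}

\title{Optimal pointwise iteration-complexity of non-Euclidean proximal methods and its logarithmic separation from the ergodic one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regularized non-Euclidean hybrid proximal extragradient framework of Gon\c calves, Melo and Monteiro has a pointwise iteration-complexity that exceeds the ergodic one by a logarithmic factor and by a power of the condition number $\kappa$ of the distance generating function. In the Euclidean case the logarithm is now known to be removable. This paper shows that in general it is not, and finds its exact form. If averaging $N$ proximal steps is guaranteed to give a residual $R/N$, then the worst-case number of steps needed for a pointwise residual $\rho$ is $\Theta((R/\rho)(1+\log\kappa))$. For the shifted entropy on the $n$-simplex and $n^{-1/10}\le\rho\le1$, the ergodic and pointwise complexities are $\Theta(\rho^{-1}\log n)$ and $\Theta(\rho^{-1}\log^2n)$, respectively. The upper bounds are attained by a single-loop framework that allows relative and summable errors. The lower bounds hold for all randomized algorithms that access the operator through its Bregman resolvent.
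\end{abstract}

\section{Introduction}\label{sec:int}

This paper determines how many non-Euclidean proximal steps are needed to approximately solve the monotone inclusion problem
\begin{equation}\label{mip}
0\in T(z),
\end{equation}
where $T$ is a maximal monotone operator on a finite-dimensional space. Given a distance generating function $w$, an exact step \cite{Eck} takes a vector $y$ and computes the point $z$ such that $y-\nabla w(z)\in T(z)$. We call $(z,r)$ a \emph{$(\rho,\eps)$-solution} of \eqref{mip} if
\[
r\in T^{[\eps]}(z),\qquad \|r\|^*\le\rho,
\]
where $T^{[\eps]}$ is the $\eps$-enlargement of $T$ and $\|\cdot\|^*$ is the dual norm.

Two kinds of guarantee are customary. Averaging $N$ consecutive steps gives an \emph{ergodic} pair with $\|r\|^*\le R/N$ and $\eps={\cal O}(1/N)$. Here $R$ is the diameter of the image under $\nabla w$ of the Bregman ball that contains the iterates. A \emph{pointwise} guarantee concerns a single iterate, and with exact steps it has $\eps=0$. The difference has a familiar meaning for a variational inequality over a simplex. An ergodic pair certifies a small gap, whereas a pointwise one certifies that every coordinate in the support of $z$ is nearly a best response.

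The hybrid proximal extragradient (HPE) framework \cite{SS99} allows the steps to be inexact. Its pointwise and ergodic complexities, of orders $\rho^{-2}$ and $\rho^{-1}$, were obtained in \cite{MS10}. Its non-Euclidean version (NE-HPE) is studied in \cite{KM,SS00}. Regularization was used in \cite{AMS} to lower the Euclidean pointwise bound to ${\cal O}(\rho^{-1}\log\rho^{-1})$. Gon\c calves, Melo and Monteiro \cite{GMM} extended this result to every $w$ that is $(m,M)$-regular, that is, $m$-strongly convex and $M$-smooth. With unit stepsizes, $\kappa:=M/m$ and initial Bregman distance $d_0$, their bound is
\begin{equation}\label{gmm}
{\cal O}\left(\kappa\left(1+\frac{M\sqrt{d_0}}{\sqrt m\,\rho}\right)\left[1+\log^+\frac{M^2d_0}{m\rho^2}+\log^+\frac{d_0}{\eps}\right]\right).
\end{equation}

In the Euclidean case the logarithm has since been removed by Halpern-type methods \cite{Kim,Lie,YKSR}, also under relative errors \cite{JY}, and the resulting rate is optimal \cite{PR}. Logarithm-free bounds are also known for small gradients in non-Euclidean convex minimization with a gradient oracle \cite{KPODR,Pel}. Maps that are nonexpansive in a general norm are treated in \cite{LWR}, but Bregman resolvents need not be nonexpansive. These developments suggest that the gap between \eqref{gmm} and the ergodic bound $R/\rho$ is an artifact of the method. We ask whether this is so: \emph{does a pointwise certificate cost more than an ergodic one in a non-Euclidean geometry, and if it does, how much more?}

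The answer is that it costs a factor $1+\log\kappa$, and it consists of three results.
\begin{itemize}
\item[i)] A variant of the NE-HPE framework finds a $(\rho,0)$-solution in ${\cal O}((1+R/\rho)(1+\log\kappa))$ exact steps (Corollary~\ref{cor:up}). With inexact steps, it removes the leading factor $\kappa$ and the logarithm of $\rho$ from \eqref{gmm}, and makes the logarithm of $\eps$ additive (Theorem~\ref{th:up}).
\item[ii)] For every $\kappa\ge1$ and all small $\rho/R$, there is a regular $w$ for which every randomized algorithm needs $\Omega((R/\rho)(1+\log\kappa))$ exact steps. This holds even when the norm is Euclidean (Theorem~\ref{th:reg}).
\item[iii)] The separation also occurs for the shifted entropy on the $n$-simplex, which is the non-quadratic example of \cite{GMM}. For $n^{-1/10}\le\rho\le1$ and $0\le\eps\le\rho/\log n$, the optimal number of steps is
\[
\Theta\left(\frac{\log n}{\rho}\min\left\{\log n,\ \log\frac\rho\eps\right\}\right),
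\]
whereas it is $\Theta(\rho^{-1}\log n)$ for $\eps=\rho/8$ (Theorem~\ref{th:ent}). The lower bound holds already for convex minimization. For this $w$, bound \eqref{gmm} is larger than $n^2/\rho$.
\end{itemize}

The main contribution lies in the lower bounds. To our knowledge, they are the first to separate pointwise from ergodic complexity for all algorithms based on a given Bregman resolvent. The lower bounds of \cite{AO,DTAB} for Bregman methods concern a different question, namely objective values under a gradient oracle. We borrow maxima of affine functions from \cite{NY}, shift operators from \cite{PR}, and randomly hidden coordinates with a norm cutoff from \cite{CDHS,WS}. The new ingredient is a way of composing about $\log\kappa$ hard instances, placed at geometrically decreasing scales, so that they cannot be solved in parallel. The upper bound adapts to Bregman distances the recursive regularization of \cite{AZ,CL,LOZ}, in a form that resembles the dual Halpern method of \cite{YKSR}.

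Subsection~\ref{sec:bas} fixes the notation. Section~\ref{sec:up} describes and analyzes the framework. Section~\ref{sec:low} states the lower bounds in its first subsection and proves them in the other two. The appendix proves one result from each of Sections~\ref{sec:up} and~\ref{sec:low}.

\subsection{Basic concepts and notation}\label{sec:bas}

We write $t_+:=\max\{t,0\}$ and $\log^+t:=(\log t)_+$. The $i$-th unit vector is $e_i$, and $N_C$ is the normal cone operator of a closed convex set $C$. Let $\Z$ be a finite-dimensional inner product space with a seminorm $\|\cdot\|$, and let $\|v\|^*:=\sup\{\inner vz:\|z\|\le1\}$. The $\eps$-enlargement \cite{BIS} of a monotone operator $T$ is
\[
T^{[\eps]}(z):=\{v:\inner{v-v'}{z-z'}\ge-\eps\ \text{ whenever } v'\in T(z')\}.
\]
If $T$ is maximal, then $T^{[0]}=T$.

We use three standard facts \cite{BC}. The sum of two maximal monotone operators is maximal if the domain of one meets the interior of the domain of the other. A maximal monotone operator is surjective if it has a bounded domain or is strongly monotone. A monotone $T$ is maximal if $A+T$ is surjective for some positive definite self-adjoint linear map $A$.

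A distance generating function is a proper closed convex function $w$ that is differentiable on the interior of its domain. Throughout, $Z$ is a convex subset of this interior. The Bregman distance is
\[
(dw)_z(x):=w(x)-w(z)-\inner{\nabla w(z)}{x-z}.
\]
It satisfies, for all $x,x',z,z'\in Z$,
\begin{equation}\label{four}
\inner{\nabla w(z)-\nabla w(z')}{x'-x}=[(dw)_z(x)-(dw)_z(x')]-[(dw)_{z'}(x)-(dw)_{z'}(x')].
\end{equation}
As in \cite{GMM}, for $0<m\le M$ we say that $w$ is $(m,M)$-regular with respect to $(Z,\|\cdot\|)$ if
\[
(dw)_z(z')\ge\frac m2\|z-z'\|^2,\qquad\|\nabla w(z)-\nabla w(z')\|^*\le M\|z-z'\|\qquad\forall z,z'\in Z.
\]

\section{A NE-HPE framework with accumulated regularization}\label{sec:up}

This section contains the upper bounds. We fix $z_0\in Z$ and $\eta_0\ge0$, and assume that the following conditions hold for some positive scalars $L$, $d_0$ and $R$:
\begin{itemize}
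\item[\bf A0)] $T$ is maximal monotone, $\Dom(T)\subset Z$, and $T$ has a zero $z^*$;
\item[\bf A1)] $\|\nabla w(z)-\nabla w(z')\|^*\le[2L(dw)_z(z')]^{1/2}$ for all $z,z'\in Z$;
\item[\bf A2)] $(dw)_{z_0}(z^*)+\eta_0\le d_0$, and the set $\{\nabla w(z):z\in Z,\ (dw)_z(z^*)\le d_0\}$ has diameter at most $R$ with respect to $\|\cdot\|^*$.
\end{itemize}

An $(m,M)$-regular function satisfies {\bf A1} with $L=M^2/m$. The value $R=\sqrt{8Ld_0}$ is always valid in {\bf A2}, but the best $R$ can be far smaller. For the entropy of Section~\ref{sec:low}, $R$ is of order $\log n$ while $L$ is at least of order $n$.

\medskip\noindent
\fbox{\begin{minipage}{0.96\textwidth}
{\bf Framework 1} (A NE-HPE framework with accumulated regularization).
\begin{itemize}
\item[(0)] Choose $\sigma\in[0,1)$, $\tau\in(0,1]$ and scalars $0=\alpha_0\le\alpha_1\le\alpha_2\le\cdots\le\bar\alpha:=\min\{1-\sigma,\tau\}/2$. Set $v_0=0$ and $k=1$.
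\item[(1)] Find $(\tz_k,z_k,\eps_k,\eta_k)\in Z\times Z\times\R_+\times\R_+$ satisfying
\begin{gather}
r_k:=\nabla w(z_{k-1})-\nabla w(z_k)-v_{k-1}\in T^{[\eps_k]}(\tz_k),\label{inc}\\
(dw)_{z_k}(\tz_k)+\eps_k+\eta_k\le\sigma(dw)_{z_{k-1}}(\tz_k)+(1-\tau)\eta_{k-1}.\label{err}
\end{gather}
\item[(2)] Set $v_k=v_{k-1}+\alpha_k[\nabla w(z_k)-\nabla w(z_{k-1})]$, increase $k$ by one, and return to step 1.
\end{itemize}
\end{minipage}}
\medskip

Three comments are in order. First, step 1 is an NE-HPE iteration for the shifted operator $T+v_{k-1}$, under the error condition of \cite{GMM}. We use unit stepsizes; a constant stepsize $\lambda$ amounts to replacing $(T,\rho,\eps)$ by $(\lambda T,\lambda\rho,\lambda\eps)$.

Second, an \emph{exact step} computes $z_k$ with $\nabla w(z_{k-1})-v_{k-1}\in(\nabla w+T)(z_k)$ and sets $\tz_k=z_k$ and $\eps_k=\eta_k=0$. When all steps are exact we take $\sigma=\eta_0=0$ and $\tau=1$.

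Third, let $u_k:=\nabla w(z_k)$ and $\delta_l:=\alpha_l-\alpha_{l-1}\ge0$. Induction on $k$ gives
\begin{equation}\label{vk}
v_k=\sum_{l=1}^k\delta_l(u_k-u_{l-1}),\qquad r_k=(1-\alpha_k)(u_{k-1}-u_k)-v_k.
\end{equation}
Thus a constant sequence $\alpha_1=\alpha_2=\cdots$ regularizes around $z_0$, as in \cite{GMM}. Each later increase of $\alpha_k$ adds a regularizer centered at the current iterate.

The first result compares the iterates with the solutions of the regularized problems. Its proof uses no relation between $dw$ and the seminorm, which is why no power of $\kappa$ appears.

\begin{lemma}\label{lem:key}
For every $N\ge1$, there exist $x_0=z^*$ and $x_1,\dots,x_N\in Z$ such that the quantities $E_k:=(dw)_{z_k}(x_k)+\eta_k$ satisfy:
\begin{itemize}
\item[(a)] $E_k+\frac{1-\sigma}2(dw)_{z_{k-1}}(\tz_k)\le(1-\alpha_k)E_{k-1}$ for $1\le k\le N$;
\item[(b)] $(dw)_{z_k}(x_i)+\eta_k\le E_i$ for $0\le i\le k\le N$.
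\end{itemize}
\end{lemma}

\begin{proof}
Let $U$ be a closed Euclidean ball whose interior contains $z^*,\tz_1,\dots,\tz_N$. Replacing $T$ by $T+N_U$ preserves {\bf A0} and \eqref{inc} for $k\le N$. Hence we may assume that $\Dom(T)$ is bounded. Define
\[
S_i(x):=\sum_{l=1}^i\delta_l[\nabla w(x)-u_{l-1}].
\]
Then $T+S_i$ is maximal monotone with a bounded domain, so it has a zero $x_i\in Z$. We choose $x_0=z^*$, and $x_i=x_{i-1}$ whenever $\delta_i=0$.

We first show that
\begin{equation}\label{anch}
(dw)_{z_{k-1}}(x_k)\le(dw)_{z_{k-1}}(x_{k-1}).
\end{equation}
This is trivial if $\delta_k=0$. Otherwise we argue as in \cite[Lemma~3.1]{GMM}. Monotonicity of $T+S_{k-1}$ at $x_k$ and $x_{k-1}$ gives $\inner{\nabla w(x_k)-u_{k-1}}{x_{k-1}-x_k}\ge0$. Then \eqref{anch} is a consequence of the gradient inequality for $(dw)_{z_{k-1}}$ at $x_k$.

Now let $1\le k\le N$ and $0\le i\le k$, and put $\Phi(z):=(dw)_z(x_i)-(dw)_z(\tz_k)$. Since $-S_i(x_i)\in T(x_i)$, inclusion \eqref{inc} yields $\inner{r_k+S_i(x_i)}{\tz_k-x_i}\ge-\eps_k$. By \eqref{vk},
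\[
r_k+S_i(x_i)=(1-\alpha_k)u_{k-1}+\sum_{l=i+1}^k\delta_lu_{l-1}+\alpha_i\nabla w(x_i)-u_k,
\]
and the coefficients preceding $-u_k$ add up to one. Hence \eqref{four} gives
\[
\Phi(z_k)-\eps_k\le(1-\alpha_k)\Phi(z_{k-1})+\sum_{l=i+1}^k\delta_l\Phi(z_{l-1})+\alpha_i\Phi(x_i).
\]
We have $\Phi(x_i)\le0$ and $\Phi(z_{l-1})\le(dw)_{z_{l-1}}(x_i)$. Adding \eqref{err} and using $\alpha_k\le\bar\alpha$, we obtain
\begin{multline*}
(dw)_{z_k}(x_i)+\eta_k+\frac{1-\sigma}2(dw)_{z_{k-1}}(\tz_k)\\
\le(1-\alpha_k)[(dw)_{z_{k-1}}(x_i)+\eta_{k-1}]+\sum_{l=i+1}^k\delta_l(dw)_{z_{l-1}}(x_i).
\end{multline*}
The case $i=k$, together with \eqref{anch}, proves (a). Statement (b) is trivial for $k=i$. It follows for $k>i$ by induction, because the right-hand side is then at most $(1-\alpha_k)E_i+(\alpha_k-\alpha_i)E_i\le E_i$.
\end{proof}

The next result turns these estimates into residual bounds for an arbitrary sequence $\{\alpha_k\}$.

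\begin{proposition}\label{pr:res}
Let $\Gamma_i:=\prod_{l=1}^i(1-\alpha_l)$ and $\omega_i:=\min\{R,\sqrt{8Ld_0\Gamma_i}\}$. Then $\|u_k-u_i\|^*\le\omega_i$ for all $k\ge i\ge0$, and
\[
\|r_k\|^*\le\omega_{k-1}+\sum_{l=1}^k\delta_l\,\omega_{l-1},\qquad\eps_k\le\frac{2d_0\Gamma_{k-1}}{1-\sigma}\qquad\forall k\ge1.
\]
\end{proposition}

\begin{proof}
Lemma~\ref{lem:key}(a) gives $E_i\le d_0\Gamma_i$. By Lemma~\ref{lem:key}(b) and {\bf A1}, both $u_k$ and $u_i$ lie within $\sqrt{2LE_i}$ of $\nabla w(x_i)$. The case $i=0$ of Lemma~\ref{lem:key}(b) shows that all the $u_k$ belong to the set in {\bf A2}. This proves the first claim, and the bound on $r_k$ follows from \eqref{vk}. Finally, \eqref{err} and Lemma~\ref{lem:key}(a) give $\eps_k\le[2\sigma/(1-\sigma)+1]E_{k-1}$.
\end{proof}

We keep $\alpha_k$ small until $\omega_k$ starts to decrease, and then let it grow.

\begin{theorem}\label{th:up}
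Let $\rho>0$ and $q:=\lceil4/\bar\alpha\rceil$. Choose integers $K$ and $J$, and the sequence $\{\alpha_k\}_{k\ge1}$, so that
\[
K\ge\max\left\{q^2,\frac{10R}\rho\right\},\qquad J\ge\max\left\{1,\frac K4\log\frac{8Ld_0}{R^2}\right\},\qquad\alpha_k=\frac4{\max\{q,K-(k-J)_+\}}.
\]
Then, for every $k\ge J+K$,
\[
\|r_k\|^*\le\rho,\qquad\eps_k\le\frac{2d_0}{1-\sigma}\,e^{-4(k-J-K)/q}.
\]
In particular, if $(1-\sigma)^{-1}$ and $\tau^{-1}$ are ${\cal O}(1)$, then the smallest choices of $K$ and $J$ yield a $(\rho,\eps)$-solution in
\begin{equation}\label{new}
{\cal O}\left(\left(1+\frac R\rho\right)\left(1+\log^+\frac{Ld_0}{R^2}\right)+\log^+\frac{d_0}\eps\right)
\end{equation}
iterations. The last term can be dropped when all the $\eps_k$ vanish.
\end{theorem}

\begin{proof}
Note that $q\ge8$. Since $\Gamma_J\le e^{-4J/K}$, we have $8Ld_0\Gamma_J\le R^2$. For $t\ge q$ we have $1-4/t\le(1-1/t)^4\le(t/(t+1))^4$. Hence, for $0\le i\le K-q$,
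\[
\Gamma_{J+i}\le\Gamma_J\left(\frac{K-i}K\right)^4,\qquad\omega_{J+i}\le R\left(\frac{K-i}K\right)^2.
\]
The only nonzero increments are $\delta_1=4/K$ and $\delta_{J+i+1}=4/[(K-i)(K-i-1)]$ for $0\le i<K-q$. The latter satisfy $\delta_{J+i+1}\omega_{J+i}\le5R/K^2$. For $k\ge J+K$ we also have $\omega_{k-1}\le Rq^2/K^2\le R/K$. Proposition~\ref{pr:res} therefore gives
\[
\|r_k\|^*\le\frac RK+\frac{4R}K+\frac{5R}K\le\rho.
\]
The bound on $\eps_k$ follows from the same proposition, since $\alpha_l=4/q$ for $l\ge J+K-q$.
\end{proof}

For an $(m,M)$-regular $w$, the choice $R=\sqrt{8Ld_0}$ reduces \eqref{new} to
\[
{\cal O}\left(1+\frac{M\sqrt{d_0}}{\sqrt m\,\rho}+\log^+\frac{d_0}\eps\right),
\]
which improves on \eqref{gmm} in the three ways announced in the introduction. A comparison with the ergodic bound, however, requires the true value of $R$.

\begin{corollary}\label{cor:up}
Assume that $w$ is $(m,M)$-regular with $\kappa=M/m$, and that {\bf A0} and {\bf A2} hold with $d_0=(dw)_{z_0}(z^*)>0$. Then Framework 1 with exact steps and $J=\lceil(K/4)\log(4\kappa^2)\rceil$ finds a $(\rho,0)$-solution in ${\cal O}((1+R/\rho)(1+\log\kappa))$ iterations.
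\end{corollary}

\begin{proof}
We have
\[
R\|z_0-z^*\|\ge\inner{u_0-\nabla w(z^*)}{z_0-z^*}\ge d_0+\frac m2\|z_0-z^*\|^2\ge\sqrt{2md_0}\,\|z_0-z^*\|.
\]
The second inequality and $d_0>0$ exclude $\|z_0-z^*\|=0$, so $R^2\ge2md_0$. With $L=M^2/m$ this gives $8Ld_0/R^2\le4\kappa^2$, and Theorem~\ref{th:up} applies.
\end{proof}

The last result of this section interpolates between ergodic and pointwise bounds by averaging only the tail of the sequence, a device also used in \cite{GMM}. It is proved in Appendix~\ref{app:tail}.

\begin{proposition}\label{pr:tail}
Assume that $w$ is $(m,M)$-regular, that the steps are exact, and that $\alpha_k=1/K$ for all $k\ge1$, where $K\ge2$ is an integer. For $J\ge0$, let $\bar z$ and $\bar r$ be the averages of $z_k$ and $r_k$ over $k=J+1,\dots,J+K$. Let ${\cal D}$ be the diameter of $\{z_J,\dots,z_{J+K}\}$. Then $(\bar z,\bar r)$ is a $(2R/K,\,2R{\cal D}/K)$-solution, and ${\cal D}^2\le8d_0e^{-J/K}/m$.
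\end{proposition}

\section{Lower complexity bounds}\label{sec:low}

This section shows that the logarithmic factors of Section~\ref{sec:up} are necessary. The first subsection describes the model and states the two theorems. The other two subsections prove them.

\subsection{The oracle model and the main results}

An algorithm knows $w$, $z_0$, the tolerances and the class of operators. It accesses $T$ only through the oracle
\begin{equation}\label{oracle}
y\ \longmapsto\ (\nabla w+T)^{-1}(y),
\end{equation}
which is single-valued and defined everywhere in the cases below. Queries may be arbitrary, adaptive and random. The output is any pair $(z,r)\in Z\times\Z$, which need not come from the oracle. The \emph{complexity} of a class is the least $N$ for which some algorithm makes at most $N$ queries and, for every $T$ in the class, outputs a $(\rho,\eps)$-solution with probability at least $1/2$.

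An exact step of Framework 1 is one query. So is an exact step of the regularized framework of \cite{GMM} with parameter $\mu<1$ and stepsize $1/(1-\mu)$.

The first theorem concerns the example of \cite[Example~2.3(c)]{GMM} with $\delta=1$, namely
\begin{equation}\label{ent}
Z=\Delta_n:=\Big\{z\in\R^n_+:\sum_jz_j=1\Big\},\qquad w(z)=\sum_{j=1}^n\Big(z_j+\frac1n\Big)\log\Big(z_j+\frac1n\Big).
\end{equation}
This function is $(1/2,n)$-regular with respect to $(\Delta_n,\|\cdot\|_1)$, and residuals are measured in $\|\cdot\|_\infty$.

\begin{theorem}\label{th:ent}
There are absolute constants $n_0$ and $C$ with the following property. Let $n\ge n_0$, $n^{-1/10}\le\rho\le1$ and $0\le\eps\le\rho/8$. For $w$ as in \eqref{ent}, the complexity ${\cal N}$ of the class of maximal monotone operators with domain in $\Delta_n$ satisfies
\[
\frac{\log n}{1280\rho}\min\left\{\log n,\ \log\frac\rho\eps\right\}\ \le\ {\cal N}\ \le\ \frac{C\log n}\rho\min\left\{\log n,\ \log\frac{\rho\log n}\eps\right\}.
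\]
Moreover, ${\cal N}\le C\rho^{-1}\log n$ when $\eps=\rho/8$. The lower bound holds already for the operators $\partial f+N_{\Delta_n}$ with $f$ convex and piecewise linear.
\end{theorem}

The two bounds have the same order when $\eps\le\rho/\log n$. In particular, ${\cal N}=\Theta(\rho^{-1}\log^2n)$ for $\eps=0$. If $\rho=n^{-1/10}$, the pointwise complexity thus exceeds the ergodic one by a factor of order $\log\rho^{-1}$, which is the logarithm in \eqref{gmm}.

The second theorem matches Corollary~\ref{cor:up} for every condition number and every small tolerance.

\begin{theorem}\label{th:reg}
Let $\kappa\ge1$, $R>0$ and $0<\rho\le R/414$. There exist a dimension $n$, a function $w$ that is $(m,M)$-regular with respect to $(\R^n,\|\cdot\|_2)$ with $M/m\le\kappa$, and a finite class of operators such that:
\begin{itemize}
\item[(a)] each operator satisfies {\bf A0} and {\bf A2} with $z_0=0$, $\eta_0=0$, $d_0=(dw)_{z_0}(z^*)>0$ and the given $R$;
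\item[(b)] the complexity of finding a $(\rho,0)$-solution is at least $c\,(R/\rho)(1+\log\kappa)$, where $c>0$ is an absolute constant.
\end{itemize}
\end{theorem}

We add two remarks on the scope of these theorems. First, they concern the oracle \eqref{oracle} in high dimension. They do not restrict methods that use other information about $T$, such as resolvents for a different $w$. Second, Theorem~\ref{th:reg} is a worst-case statement over $w$. Some ill-conditioned functions incur no logarithm, as \eqref{new} shows whenever $R$ is of order $\sqrt{Ld_0}$.

Both proofs rely on the following form of a standard argument \cite{CDHS,WS}, which is proved in Appendix~\ref{app:hide}.

\begin{lemma}\label{lem:hide}
Let $I_1,\dots,I_Q$ be disjoint sets of cardinality $D$, let $0\le N<Q$, and consider operators $T_s$ indexed by $s\in I_1\times\cdots\times I_Q$. Suppose that every query and every output is assigned a set $H(\cdot)$ of at most $h$ elements, not depending on $s$, such that:
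\begin{itemize}
\item[(i)] for $1\le k\le N$, if $s_l\notin H(y)$ for all $l\ge k$, then the answer to the query $y$ is a function of $(y,s_1,\dots,s_k)$ alone;
\item[(ii)] if $(z,r)$ is a $(\rho,\eps)$-solution for $T_s$, then $s_l\in H(z,r)$ for some $l>N$.
\end{itemize}
If $Qh/D<1/2$, then the complexity of the class $\{T_s\}$ is larger than $N$.
\end{lemma}

\subsection{Proof of Theorem~\ref{th:ent}}

We begin with the upper bounds. Every operator in the class has a zero, since its domain is bounded. Each coordinate of $\nabla w$ ranges over an interval of length $\log(n+1)$ on $\Delta_n$. Hence {\bf A1} and {\bf A2} hold for any $z_0\in\Delta_n$ with
\[
L=2n^2,\qquad R=\log(n+1),\qquad d_0=2R.
\]
Theorem~\ref{th:up} gives ${\cal N}={\cal O}(\rho^{-1}\log^2n)$. For $\eps>0$, Proposition~\ref{pr:tail} with $K=\lceil2R/\rho\rceil$ and $J=\lceil K\log(16d_0\rho^2/\eps^2)\rceil$ gives the other term of the minimum. For $\eps=\rho/8$, we use it with $J=0$ and $K=\lceil32R/\rho\rceil$, noting that ${\cal D}\le2$.

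For the lower bound, let $\Lambda:=\min\{\log n,\log(\rho/\eps)\}$, which is at least $2$, and define
\[
G:=\frac{\log n}8,\qquad\beta:=\frac{5\rho}G,\qquad N:=\left\lfloor\frac\Lambda{32\beta}\right\rfloor,\qquad Q:=N+\left\lceil\frac1\beta\right\rceil.
\]
For $1\le l\le Q$ let
\[
\gamma_l:=\frac\beta2(1-\beta)^{l-1},\qquad t_l:=2-\frac lQ,
\]
and put $\gamma_{Q+1}:=0$. Note that $t_l\ge1$ and $\sum_lt_l\gamma_l<1$.

If $n_0$ is large, then $n^{-1/9}\le\beta\le1/2$ and $Q\le n^{1/9}$. Since $1-\beta\ge e^{-2\beta}$ and $2\beta Q\le\Lambda/16+3$, we also have $\gamma_Q\ge n^{-1/9-1/16}/41$. With $D:=\lfloor n/Q\rfloor$ and $n_0$ large enough, it follows that
\begin{equation}\label{large}
2n^{-3/8}<\frac{\gamma_Q}Q,\qquad Qn^{-1/2}<\frac{n^{-1/16}}{10},\qquad\frac{Q\sqrt n}D<\frac12.
\end{equation}

Fix disjoint sets $I_1,\dots,I_Q\subset\{1,\dots,n\}$ of cardinality $D$. For $s\in I_1\times\cdots\times I_Q$, define
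\[
\phi_l(z):=t_l-\frac{z_{s_l}}{\gamma_l},\qquad F_k:=\max\{0,\phi_1,\dots,\phi_k\},\qquad f_s:=G\sum_{k=1}^Q(\gamma_k-\gamma_{k+1})F_k,
\]
and let $T_s:=\partial f_s+N_{\Delta_n}$. Every subgradient of $f_s$ at $z$ has the form
\begin{equation}\label{sub}
u=-G\sum_lg_le_{s_l},\qquad\gamma_lg_l=\sum_{k\ge l}(\gamma_k-\gamma_{k+1})\pi_{kl}.
\end{equation}
Here the weights $\pi_{kl}\ge0$ vanish unless $l\le k$ and $\phi_l(z)=F_k(z)$. They satisfy $\sum_l\pi_{kl}\le1$, with equality if $F_k(z)>0$. In particular $0\le g_l\le1$, so $u\in[-G,0]^n$.

The first lemma shows that a small residual forces mass onto the last hidden coordinates, although their contribution to $f_s$ is tiny.

\begin{lemma}\label{lem:mass}
If $z\in\Delta_n$ and $(z,r)$ is a $(\rho,\eps)$-solution for $T_s$, then $z_{s_l}>n^{-1/2}$ for some $l>N$.
\end{lemma}

\begin{proof}
As in the Br{\o}ndsted--Rockafellar argument, let $x$ minimize $f_s(\cdot)-\inner r\cdot+\rho\|\cdot-z\|_1$ over $\Delta_n$. Then there is $r'\in T_s(x)$ with $\|r-r'\|_\infty\le\rho$ and $\inner{r-r'}{z-x}=-\rho\|z-x\|_1$. Hence
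\[
\|r'\|_\infty\le2\rho,\qquad\|z-x\|_1\le\eps/\rho\le e^{-\Lambda}.
\]
Write $r'=u+\nu$, where $u\in\partial f_s(x)$ is as in \eqref{sub} and $\nu\in N_{\Delta_n}(x)$.

We claim that $F_Q(x)=0$. Otherwise, let $i$ be the least index with $F_i(x)=F_Q(x)$. For every $k\ge i$ we have $\sum_{l\ge i}\pi_{kl}=1$, and therefore $\sum_{l\ge i}\gamma_lg_l=\gamma_i$. Since $\sum_{l\ge i}\gamma_l\le\gamma_i/\beta$, some index $l$ has $g_l\ge\beta$.

On the other hand, $g_{l'}>0$ implies $x_{s_{l'}}\le t_{l'}\gamma_{l'}$. The coordinates at which $u$ is nonzero thus carry total mass less than one. So there is $j$ with $x_j>0$ and $u_j=0$. As $x_j>0$, the entry $\nu_j$ is a largest entry of $\nu$. Consequently $r'_j-r'_{s_l}\ge G\beta=5\rho$, which contradicts $\|r'\|_\infty\le2\rho$.

The claim gives $x_{s_l}\ge\gamma_l$ for all $l$. Using $\Lambda\ge2$, we conclude that
\[
\sum_{l>N}z_{s_l}\ge\frac{1-e^{-1}}2(1-\beta)^N-e^{-\Lambda}\ge0.3\,e^{-\Lambda/16}-0.2\,e^{-\Lambda/16}\ge\frac{n^{-1/16}}{10}.
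\]
The second inequality in \eqref{large} completes the proof.
\end{proof}

The next lemma shows that one step cannot increase any coordinate by much. Let $z^0(y)$ denote the answer to the query $y$ for the operator $N_{\Delta_n}$.

\begin{lemma}\label{lem:loc}
Let $f:\R^n\to\R$ be convex with all subgradients in $[-G,0]^n$. Then the answer $z$ to the query $y$ for $\partial f+N_{\Delta_n}$ satisfies $z_j+1/n\le e^G(z^0_j(y)+1/n)$ for every $j$.
\end{lemma}

\begin{proof}
The optimality conditions give $u\in\partial f(z)$ and a scalar $\nu$ such that
\[
\log(z_j+1/n)=\max\{-\log n,\ y_j-1-u_j-\nu\}\qquad\forall j.
\]
The same relation holds for $z^0=z^0(y)$ with $u=0$ and a scalar $\nu^0$. If $\nu<\nu^0$, then $z\ge z^0$, with strict inequality on the support of $z^0$. This is impossible because both points lie in $\Delta_n$. Hence $\nu\ge\nu^0$, and the result follows from $-u_j\le G$.
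\end{proof}

We now apply Lemma~\ref{lem:hide} with $h=\sqrt n$ and
\[
H(y):=\{j:z^0_j(y)>n^{-1/2}\},\qquad H(z,r):=\{j:z_j>n^{-1/2}\}.
\]
Condition (ii) is Lemma~\ref{lem:mass}.

To verify (i), suppose that $s_k\notin H(y)$. Let $f^k$ be obtained from $f_s$ by deleting $\phi_{k+1},\dots,\phi_Q$ from all the maxima. It depends only on $s_1,\dots,s_k$, and its subgradients also lie in $[-G,0]^n$. Let $z$ minimize $f^k+w-\inner y\cdot$ over $\Delta_n$. By Lemma~\ref{lem:loc} and \eqref{large},
\[
z_{s_k}\le n^{1/8}(n^{-1/2}+n^{-1})<\gamma_k/Q.
\]
Hence $\phi_k(z)>t_{k+1}\ge\phi_l(z)$ for all $l>k$, so that $f_s(z)=f^k(z)$. Since $f_s\ge f^k$ everywhere, $z$ is also the answer for $T_s$. This proves (i).

By \eqref{large} and Lemma~\ref{lem:hide}, we have ${\cal N}\ge N+1>\Lambda/(32\beta)=\Lambda\log n/(1280\rho)$. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:reg}}

In this subsection $\|\cdot\|$ is the Euclidean norm. Let
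\[
B:=1+\lfloor\log_{16}\kappa\rfloor,\qquad p:=\left\lfloor\frac R{414\rho}\right\rfloor\ge1.
\]
Multiplying $w$ and $T$ by a common positive scalar rescales $R$ and $\rho$ and changes nothing else. We may therefore assume that $R=18\sqrt{Bp}$, in which case $\rho\le\sqrt{B/p}/23$. Define
\[
N:=\lfloor Bp/4\rfloor,\quad Q:=(B+1)p,\quad A:=2\sqrt p,\quad\zeta:=\frac1{8p},\quad h:=\frac{BA^2}{\zeta^2},\quad D:=4Qh.
\]
Partition $\{1,\dots,QD\}$ into sets $I_1,\dots,I_Q$ of cardinality $D$. A point of $\Z:=(\R^{QD})^B$ is written in blocks as $z=(z^1,\dots,z^B)$, and block $j$ has the weight $c_j:=16^{1-j}$.

The idea of the construction is as follows. Each block contains $B+1$ chains of length $p$, and a counter selects the chain that receives a unit signal. The residual of the block can be small only if the signal reaches the end of that chain. When it does, the counter advances, and the later blocks switch to chains that have not been explored. The geometric weights make this coupling monotone.

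Let $\Pi_a$ be the projection of $\R^{QD}$ onto the ball of radius $a$ about the origin. Let $\psi$ be the convex function with $\psi(0)=0$ and $\nabla\psi=\Pi_{2A}$. We define
\[
w(z):=\sum_{j=1}^B\left[\frac12\|z^j\|^2+c_j(1-c_j)\psi(z^j/c_j)\right],\qquad\nabla_jw(z)=z^j+(1-c_j)\Pi_{2A}(z^j/c_j).
\]
This function is $(1,16^{B-1})$-regular, and $16^{B-1}\le\kappa$.

We also need the cutoff $\chi:=(2\Pi_A-I)\circ\Pi_{2A}$. It is nonexpansive, multiplies its argument by a scalar in $[0,1]$, and takes values of norm at most $A$. It is the identity on the ball of radius $A$ and vanishes outside the ball of radius $2A$.

Fix $s\in I_1\times\cdots\times I_Q$. For $b\in\Z$ and $1\le j\le B$, define the signals and the counter by
\begin{gather*}
\xi^j_l:=\big(\chi(b^j)_{s_l}-\zeta\big)_+\qquad(1\le l\le Q),\\
\theta_1:=0,\qquad\theta_{j+1}:=\max_{t\in\{1,\dots,B\}}\min\{t,\ \theta_j+2\xi^j_{tp}\}.
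\end{gather*}
Then let $C^j(b):=\sum_{l=1}^Qa^j_le_{s_l}$, where
\[
a^j_{tp+1}:=(1-|\theta_j-t|)_+\quad(t=0,\dots,B),\qquad a^j_{l+1}:=\xi^j_l\quad\text{if $p$ does not divide $l$}.
\]
Chain $t$ consists of the indices $tp+1,\dots,tp+p$.

Taking $t=B$ in the maximum shows that $0=\theta_1\le\cdots\le\theta_{B+1}\le B$. Also $\sum_t(a^j_{tp+1})^2\le1$, so $\|C^j(b)\|\le\sqrt{1+A^2}\le2A$. Finally, induction on $j$ shows that
\begin{equation}\label{count}
\xi^j_l=0\ \text{ for all $j$ and all } l>k\quad\Longrightarrow\quad\theta_j\le\lfloor k/p\rfloor\ \text{ for all } j\le B+1.
\end{equation}
Indeed, the terms of the maximum with $tp\le k$ are at most $\lfloor k/p\rfloor$, and the others are at most $\theta_j$.

Let $T_s$ be the operator whose graph consists of the pairs $(z,r)$ given by
\begin{equation}\label{graph}
z^j=\frac{c_j}2\big(b^j+C^j(b)\big),\qquad r^j=\frac12\big(b^j-C^j(b)\big),\qquad b\in\Z.
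\end{equation}

\begin{lemma}\label{lem:mono}
The operator $T_s$ satisfies statement (a) of Theorem~\ref{th:reg}.
\end{lemma}

\begin{proof}
Consider two values of $b$, and let the prefix $\Delta$ denote the difference between corresponding quantities. Put $o_j^2:=\sum_{t=1}^{B+1}|\Delta\xi^j_{tp}|^2$. The map $b^j\mapsto\xi^j$ is nonexpansive, and the curve $\theta\mapsto((1-|\theta-t|)_+)_t$ is $\sqrt2$-Lipschitz. Hence
\[
\|\Delta C^j\|^2\le\|\Delta b^j\|^2-o_j^2+2|\Delta\theta_j|^2.
\]
Since $|\Delta\theta_{j+1}|\le|\Delta\theta_j|+2o_j$, we have
\[
\sqrt{c_j}\,|\Delta\theta_j|\le2\sum_{i<j}4^{i-j}\sqrt{c_i}\,o_i.
\]
Young's convolution inequality then gives $\sum_jc_j|\Delta\theta_j|^2\le(2/3)^2\sum_jc_jo_j^2$. It follows that
\[
4\inner{\Delta z}{\Delta r}=\sum_jc_j\big(\|\Delta b^j\|^2-\|\Delta C^j\|^2\big)\ge\frac19\sum_jc_jo_j^2\ge0,
\]
so $T_s$ is monotone. It is maximal because $z^j/c_j+r^j=b^j$ and $b$ is arbitrary.

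The map $C$ is continuous and bounded, so it has a fixed point $b_*$ by Brouwer's theorem. We have $b_*\ne0$ because $a^1_1=1$. The point $z^*$ with blocks $c_jb_*^j$ is a zero of $T_s$. As $\|b_*^j\|\le2A$,
\[
0<d_0=w(z^*)=\frac12\sum_jc_j\|b_*^j\|^2\le\frac{32}{15}A^2.
\]
By strong convexity, $(dw)_z(z^*)\le d_0$ implies $\|z-z^*\|\le2.1A$. The formula for $\nabla w$ now shows that the set in {\bf A2} has diameter at most $4.2A+4A\sqrt B\le9A\sqrt B=R$.
\end{proof}

The function $w$ was chosen so that a query reveals no more than one value of $C$.

\begin{lemma}\label{lem:orc}
The answer $z$ to the query $y$ is the unique solution of
\[
z^j/c_j+\nabla_jw(z)=y^j+C^j(y),\qquad j=1,\dots,B.
\]
\end{lemma}

\begin{proof}
The pair $(z,y-\nabla w(z))$ has the form \eqref{graph} for some $b$. With $x^j:=z^j/c_j$, this means that
\[
b^j=2x^j-C^j(b),\qquad y^j=x^j+\nabla_jw(z)-C^j(b).
\]
If $\|x^j\|\le2A$, then $\nabla_jw(z)=x^j$, and hence $b^j=y^j$. Otherwise, $\nabla_jw(z)$ is a positive multiple of $x^j$ with norm larger than $2A$. Since $\|C^j(b)\|\le2A$, both $b^j$ and $y^j$ then have norm larger than $2A$.

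In either case $\chi(b^j)=\chi(y^j)$. Thus $C(b)=C(y)$, which gives the system. Its solution is unique by strong monotonicity.
\end{proof}

The next lemma shows that the residual remains large until many hidden coordinates have been found.

\begin{lemma}\label{lem:hard}
Let $(z,r)$ and $b$ be related by \eqref{graph}. If $\xi^j_l=0$ for all $j$ and all $l>N$, then $\|r\|>\rho$.
\end{lemma}

\begin{proof}
By \eqref{count}, every $\theta_j$ is at most $\lfloor N/p\rfloor\le B/4$. Call block $j$ \emph{light} if $\|r^j\|\le1/(16\sqrt p)$. We show that $\theta_{j+1}\ge\theta_j+1/2$ for every light block.

Fix a light block $j$ and put $g_l:=2|r^j_{s_l}|$. Then $\|g\|\le1/(8\sqrt p)$ and $|b^j_{s_l}-a^j_l|=g_l$. In particular $\xi^j_l\le a^j_l+g_l$. Every index $l$ in chain $t$ therefore satisfies
\[
0\le a^j_l\le a^j_{tp+1}+\sqrt p\,\Big(\sum_{i=tp+1}^{tp+p}g_i^2\Big)^{1/2}.
\]
The triangle inequality gives $\|C^j(b)\|\le\sqrt p+p\|g\|\le9\sqrt p/8$. Hence $\|b^j\|\le\|C^j(b)\|+2\|r^j\|\le A$, so $\chi(b^j)=b^j$. It follows that $\xi^j_l\ge a^j_l-g_l-\zeta$ for all $l$.

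Let $t$ be an integer nearest to $\theta_j$. Then $t\le\lfloor N/p\rfloor<B$ and $a^j_{tp+1}\ge1/2$. Summing the last inequality along chain $t$, we get
\[
\xi^j_{(t+1)p}\ge\frac12-\sqrt p\,\|g\|-p\zeta\ge\frac14.
\]
Consequently $\theta_{j+1}\ge\min\{t+1,\theta_j+1/2\}=\theta_j+1/2$.

The counter is nondecreasing and $\theta_{B+1}\le B/4$, so at most $B/2$ blocks are light. Therefore $\|r\|^2>B/(512p)>\rho^2$.
\end{proof}

It remains to apply Lemma~\ref{lem:hide}. Define
\[
H(y):=\{i:\chi(y^j)_i>\zeta\text{ for some }j\}.
\]
This set has at most $BA^2/\zeta^2=h$ elements. For an output, let $H(z,r):=H(b)$ with $b^j:=z^j/c_j+r^j$. Condition (ii) then follows from Lemma~\ref{lem:hard}.

To verify (i), suppose that $s_l\notin H(y)$ for all $l\ge k$. At $b=y$ we have $\xi^j_l=0$ for all $j$ and all $l\ge k$. By \eqref{count}, $\theta_j\le\lfloor(k-1)/p\rfloor$ for all $j$. Hence $a^j_l=0$ for $l>k$, and the other coefficients depend only on the $\xi^j_l$ with $l<k$. So $C(y)$ is a function of $(y,s_1,\dots,s_k)$. By Lemma~\ref{lem:orc}, so is the answer.

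Since $Qh/D=1/4$, the complexity is at least $N+1>Bp/4$. Finally, $B\ge(1+\log\kappa)/4$ and $p\ge R/(828\rho)$, which proves statement (b). \hfill$\square$

\appendix

\section{Proof of Proposition~\ref{pr:tail}}\label{app:tail}

All sums and maxima below run over $k=J+1,\dots,J+K$. Let $\bar\eps:=K^{-1}\sum\inner{r_k}{z_k-\bar z}$. For any $v'\in T(z')$, monotonicity gives
\[
\inner{\bar r-v'}{\bar z-z'}=\frac1K\sum\inner{r_k-v'}{z_k-z'}-\bar\eps\ge-\bar\eps.
\]
By \eqref{vk} and Proposition~\ref{pr:res}, $v_i=(u_i-u_0)/K$ satisfies $\|v_i\|^*\le R/K$ for every $i$. Since $r_k=u_{k-1}-u_k-v_{k-1}$, summation yields $\|\bar r\|^*\le2R/K$.

Next, \eqref{four} and the convexity of $(dw)_{z_J}$ give
\[
\sum\inner{u_{k-1}-u_k}{z_k-\bar z}\le(dw)_{z_J}(\bar z)\le\max(dw)_{z_J}(z_k)\le\max\inner{u_k-u_J}{z_k-z_J}\le R{\cal D}.
\]
Also $\sum|\inner{v_{k-1}}{z_k-\bar z}|\le R{\cal D}$. Hence $\bar\eps\le2R{\cal D}/K$.

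Finally, Lemma~\ref{lem:key} shows that $(m/2)\|z_i-x_J\|^2\le E_J\le d_0e^{-J/K}$ for $J\le i\le J+K$. This gives the bound on ${\cal D}$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:hide}}\label{app:hide}

Draw $s$ uniformly at random and fix the random seed of the algorithm. We may assume that it makes exactly $N$ queries. Let $\Psi_k(y,s_1,\dots,s_k)$ be the function in (i), extended arbitrarily where it is not determined. Consider the auxiliary run in which the $k$-th query is answered by $\Psi_k$.

In this run, the $k$-th query $y_k$ depends only on $s_1,\dots,s_{k-1}$. Since the sets $I_l$ are disjoint, the probability that $s_l\in H(y_k)$ for some $l\ge k$ is at most
\[
\sum_{l\ge k}\frac{|H(y_k)\cap I_l|}D\le\frac hD.
\]
Likewise, the output $(z,r)$ of this run depends only on $s_1,\dots,s_N$. So the probability that $s_l\in H(z,r)$ for some $l>N$ is at most $h/D$.

If none of these $N+1$ events occurs, then the auxiliary run coincides with the true one by (i), and its output is not a $(\rho,\eps)$-solution by (ii). Averaging over the seed, the success probability is at most $(N+1)h/D\le Qh/D<1/2$. Hence it is less than $1/2$ for some $s$. \hfill$\square$

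\end{document}
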